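# Domination Hulls and the Limits of Trimming for Planar Traveling Salesman Problems with Convex Neighborhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how far the neighborhoods of a traveling salesman problem can be trimmed by the boundary-projection-closed separators of Gao, Wei, and Walteros. We consider a depot and $n$ compact convex neighborhoods in the plane. We show that the best region these separators can approach is the projection hull, the smallest closed convex set that is mapped into itself by the nearest-point projection onto every neighborhood and onto the depot. No distance-nonincreasing map that preserves the neighborhoods and the depot moves any point of this region. Whatever the convex shapes, both the projection hull and the domination hull of Gao et al. are polygons with at most $3n+1$ vertices, and this bound is attained for every $n\ge 10$. The two hulls coincide when the neighborhoods are strictly convex and the domination hull does not lie in a line, but they can differ in general. Finally, for convex polygons with rational vertices, we compute the projection hull exactly in polynomial time, even though no finite sequence of separators need reach it.

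**Keywords:** traveling salesman problem with neighborhoods, close-enough traveling salesman problem, domination hull, metric projection, preprocessing.

## 1 Introduction

In the *traveling salesman problem with neighborhoods* (TSPN), a vehicle must meet each customer somewhere in a prescribed region (Arkin and Hassin, 1994). An exact method has to choose both a visiting order and a set of meeting points. It is therefore useful to discard in advance the parts of the regions that are not needed under any order. Such a reduction also applies to pickup-and-delivery variants, whose side constraints restrict only the order.

Gao et al. (2023) introduced a reduction of this kind. If projecting onto a half-plane keeps every neighborhood inside itself, then the optimal tours through the depot lie in that half-plane. Trimming the neighborhoods with these *separators* may create new ones, so the operation is repeated. The limit is called the *domination hull*. Its definition involves infinitely many rounds, each with infinitely many half-planes, and Gao et al. approximate it by sampling directions.

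In this study, we ask where this trimming ends. What region is left when no separator cuts any further, how complicated can it be, and can it be found exactly? We answer these questions for convex neighborhoods in the plane.

### 1.1 Literature review

Two lines of work are relevant: geometric reductions for TSPN, and the dynamics of successive projections.

#### 1.1.1 TSPN literature.

For disks, Behdani and Smith (2014) confined optimal tours to the convex hull of the centers. The closest work to ours is that of Gao et al. (2023), who extended this idea to general shapes. They proved that the domination hull is convex and compact and contains the optimal tours, apart from a degenerate collinear case. They did not describe its boundary or compute it exactly. More recently, Fekete et al. (2026) combined preprocessing and geometric filters with branch-and-bound for polygons that need not be convex. We know of no earlier description of the best region obtainable from separators. A related construction, with reflections in place of projections, defines the *heart* of a single convex body (Brasco et al., 2011).

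#### 1.1.2 Successive projection literature.

Projecting in an arbitrary order onto finitely many hyperplanes produces a bounded sequence (Aharoni et al., 1984). The same holds for affine subspaces (Meshulam, 1996) and polyhedra (Bauschke and Tung, 2025). Angelos et al. (1998) studied the resulting limit cycles, and Leśniak (2013) related the limit sets to minimal invariant sets of iterated function systems. Our region turns out to be the closed convex hull of all such sequences that start at the depot. Finiteness of its vertex set is not automatic: for iterated planar similarities, the convex hull of the attractor can have infinitely many extreme points (Vass, 2015).

### 1.2 Contributions

For a depot and $n$ compact convex neighborhoods in the plane, we obtain the following results.

1. We introduce the *projection hull* $M$ and characterize it in terms of greedy routes, nonexpansive maps, and optimal tours (Theorem 1). We prove that separators are complete for it: trimming can come to a halt only at $M$, and finitely many separators approach $M$ to any precision (Theorem 2).

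2. We prove that $M$ and the domination hull $D\supseteq M$ are polygons with at most $3n+1$ vertices (Theorem 3), and that this is sharp for every $n\ge10$ (Proposition 1). We show that $D=M$ if the neighborhoods are strictly convex and $D$ is not contained in a line (Proposition 2). Without strict convexity, $D$ can be strictly larger (Proposition 3).

3. For convex polygons with rational vertices, we compute $M$ exactly in polynomial time. With $m$ input vertices, the algorithm solves $O(m^2)$ linear programs (Theorem 4).

Section 2 defines the two hulls and characterizes $M$. Section 3 contains the structural results, Section 4 presents the algorithm, and Section 5 lists the questions that remain.

## 2 Problem Description

### 2.1 Preliminaries

Let $I_0=\{0,1,\dots,n\}$ with $n\ge1$. Let $\mathcal U=\{U_i\}_{i\in I_0}$ be a family of nonempty compact convex subsets of $\mathbb R^2$, where $U_0=\{p_0\}$ is the depot. The sets may overlap. Points and segments count as polygons, half-planes are closed, and $\mathbb B$ is the closed unit disk. For a set $K$, we write $\mathcal U|K=\{U_i\cap K\}_{i\in I_0}$.

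For a nonempty closed convex set $C$, let $P_C$ be the nearest-point map onto $C$, and let $P_i=P_{U_i}$. We use the following standard facts (Bauschke and Combettes, 2017). The point $P_Cx$ is the unique point of $C$ satisfying

$$(x-P_Cx)\cdot(z-P_Cx)\le 0\quad\text{for all } z\in C. \tag{1}$$

Moreover,

$$\|P_Cx-P_Cy\|^2+\|(x-P_Cx)-(y-P_Cy)\|^2\le\|x-y\|^2. \tag{2}$$

In particular, $P_C$ is *nonexpansive*, meaning that it increases no distance. The fixed points of any nonexpansive map of the plane form a closed convex set.

**Definition 1** (Separators; Gao et al., 2023). *A half-plane $H$ is a* boundary-projection-closed separator*, or simply a* separator*, of a compact set $W$ if $P_Hx\in W$ for all $x\in\partial W\setminus H$. It is a separator of a family if it is a separator of each member.*

**Definition 2** (Domination Hull; Gao et al., 2023). *Let $D_{-1}=\mathbb R^2$, and let $D_k$ be the intersection of all separators of $\mathcal U|D_{k-1}$. The* domination hull *is $D=\bigcap_k D_k$.*

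A half-plane containing all members of a family is a separator of that family. Hence the sets $D_k$ are nested and, for $k\ge0$, lie in $\operatorname{conv}\bigcup_iU_i$.

Separators can also be applied one at a time. We call $H_1,\dots,H_r$ a *cutting sequence* if each $H_j$ is a separator of $\mathcal U|(H_1\cap\dots\cap H_{j-1})$. Its *region* is $H_1\cap\dots\cap H_r$.

**Definition 3** (Projection Hull). *A nonempty closed convex set $K$ is* stable *if $P_i(K)\subseteq K$ for all $i\in I_0$. The* projection hull *$M$ is the intersection of all stable sets.*

Every stable set contains $p_0$ and meets every neighborhood, and intersections of stable sets are stable. Since $\operatorname{conv}\bigcup_iU_i$ is stable, $M$ is compact, and it is the smallest stable set.

### 2.2 Hull Characterization

A separator is defined by projecting neighborhoods onto a region, whereas stability is defined by projecting a region onto neighborhoods. The next lemma connects the two. It is known from the theory of invariant convex sets (see Manavi et al., 2005), and we include its short proof.

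**Lemma 1.** *For nonempty closed convex sets $A$ and $C$, we have $P_A(C)\subseteq C$ if and only if $P_C(A)\subseteq A$.*

*Proof.* Suppose $P_A(C)\subseteq C$. Take $a\in A$ and put $c=P_Ca$. Then $P_Ac\in C$ and $\|P_Ac-a\|\le\|c-a\|$. The nearest point of $C$ to $a$ is unique, so $c=P_Ac\in A$. The converse is symmetric. ∎

**Lemma 2.** *Let $W$ be nonempty, compact, and convex, and let $H$ be a half-plane with outer unit normal $u$. The following are equivalent:*

*(i) $H$ is a separator of $W$;*

*(ii) $P_W(H)\subseteq H$;*

*(iii) for both unit vectors $v\perp u$, some maximizer of $v\cdot x$ over $W$ lies in $H$.*

*Proof.* A point of $W\setminus H$ can be moved in direction $u$ to a point of $\partial W\setminus H$ without changing its projection onto $H$. Thus (i) is equivalent to $P_H(W)\subseteq W$, which is equivalent to (ii) by Lemma 1. Since $P_H$ preserves $v\cdot x$, this inclusion implies (iii).

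Conversely, assume (iii) and take $x\in W\setminus H$. The segment between the two maximizers lies in $W\cap H$ and contains a point $x'$ with $v\cdot x'=v\cdot x$. Hence $P_Hx\in[x,x']\subseteq W$. ∎

**Lemma 3.** *If $K$ is stable and $H$ is a separator of $\mathcal U|K$, then $K\cap H$ is stable. Consequently, the sets $D_k$, the set $D$, and the regions of all cutting sequences are stable and contain $M$.*

*Proof.* On $K$, the maps $P_i$ and $P_{U_i\cap K}$ agree. By Lemma 2(ii), they send $K\cap H$ into itself. The same lemma with $i=0$ gives $p_0\in H$, so $K\cap H\neq\emptyset$. The second assertion follows by induction, starting from the stable set $\mathbb R^2$. ∎

In the plane, stability only has to be tested on a generating set.

**Lemma 4.** *Let $K$ be the closed convex hull of a nonempty set $S$. If $P_i(S)\subseteq K$ for all $i\in I_0$, then $K$ is stable.*

*Proof.* Write $P=P_i$. We claim that

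$$Py\in\operatorname{conv}\{a,b,Pa,Pb\}\quad\text{for all }y\in[a,b].$$

The claim shows that the closed set $\{x\in K:Px\in K\}$ is convex. As this set contains $S$, it equals $K$.

Suppose the claim fails, and place the origin at $Py$. After a rotation, the points $a,b,Pa,Pb$, and therefore also $y$, are nonzero and have polar angles $\theta(\cdot)$ in $(0,\pi)$. We may assume $\theta(a)\le\theta(y)\le\theta(b)$. By (1),

$$y\cdot Pa\le0\qquad\text{and}\qquad a\cdot Pa\ge\|Pa\|^2>0.$$

The first inequality gives $|\theta(Pa)-\theta(y)|\ge\pi/2$. The second gives $\theta(Pa)<\theta(a)+\pi/2\le\theta(y)+\pi/2$. Hence $\theta(Pa)\le\theta(y)-\pi/2$. Symmetrically, $\theta(Pb)\ge\theta(y)+\pi/2$. These two angles differ by at least $\pi$, a contradiction. ∎

A tour with a given visiting order is a closed polygonal curve that starts at $p_0$ and passes through one chosen point of each neighborhood, in that order.

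**Theorem 1.** *The projection hull $M$ equals each of the following sets:*

*(a) the closed convex hull of all points $P_{i_k}\cdots P_{i_1}p_0$, that is, of all stops of a vehicle that repeatedly picks a neighborhood and drives to its nearest point;*

*(b) the set of points fixed by every nonexpansive map $f:\mathbb R^2\to\mathbb R^2$ with $f(U_i)\subseteq U_i$ for all $i\in I_0$;*

*(c) the smallest closed convex set $K\ni p_0$ with the following property: after any finite number (possibly zero) of point customers located in $K$ are added, every shortest tour for every visiting order lies in $K$.*

*Proof.* (a) All these points lie in $M$, and their closed convex hull is stable by Lemma 4.

(b) The fixed-point set of such a map $f$ is closed and convex and contains $p_0$. If $f(x)=x$, then $f(P_ix)\in U_i$ and $\|f(P_ix)-x\|\le\|P_ix-x\|$, so $f(P_ix)=P_ix$. Thus the fixed-point set is stable and contains $M$. On the other hand, $P_M$ is such a map by Lemma 1, and it fixes only the points of $M$.

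(c) We show that the sets with this property are exactly the stable ones. Let $K$ be stable. It remains stable when customers in $K$ are added. Following the argument of Gao et al. (2023) for half-planes, apply $P_K$ to the visiting points of a shortest tour for some order. By Lemma 1, the result is a tour with the same order, and no leg becomes longer. By optimality, all legs keep their lengths. Then (2) shows that consecutive visiting points have the same displacement $x-P_Kx$. The depot has displacement zero, so the tour lies in $K$.

Conversely, suppose $K$ has the property, and take $y\in K$ and $i\ge1$. Add two customers at $y$, and choose an order in which they come immediately before and after $U_i$. A shortest tour for this order visits $U_i$ at $P_iy$. Hence $P_iy\in K$. ∎

By (c), replacing each $U_i$ with $U_i\cap M$ preserves all optimal tours, whatever pickup-and-delivery constraints are imposed on the order. By (b), no argument based on a nonexpansive map of the plane that preserves the neighborhoods can discard more.

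The following lemma identifies some points of $M$ directly. Its proof uses the classical description of closest pairs by mutual projection (Cheney and Goldstein, 1959).

**Lemma 5.** *If $U_i$ and $U_j$ have a unique closest pair of points, then both points lie in $M$.*

*Proof.* Let $(x,x')$ be a closest pair of $U_i\cap M$ and $U_j\cap M$. Stability gives $x=P_ix'$ and $x'=P_jx$. By (1), all $z\in U_i$ and $z'\in U_j$ satisfy $(x'-x)\cdot(z'-z)\ge\|x'-x\|^2$. So $(x,x')$ is a closest pair of $U_i$ and $U_j$. ∎

**Example 1.** Let the neighborhoods be pairwise disjoint disks, with the depot as a disk of radius zero. Suppose the convex hull $C$ of the centers is two-dimensional. Cut off each corner of $C$ along the chord joining the two points where its sides leave the corner's disk. The remaining polygon is $M$.

Indeed, its vertices lie in $M$ by Lemma 5. The removed parts lie in the interiors of the disks. For $x\in C\setminus U_i$, the point $P_ix$ lies in $C\cap\partial U_i$, so it is not removed. The polygon is therefore stable.

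## 3 Structure of the Hulls

For a compact convex set $K$ and a unit vector $u$, let $h_K(u)=\max_{x\in K}u\cdot x$, and let $F(K,u)$ be the set of maximizers. Since $D$ is a limit, we need separators that remain valid along a decreasing sequence of regions.

**Lemma 6.** *Let $K_1\supseteq K_2\supseteq\cdots$ be compact stable sets with intersection $K$. Fix a unit vector $u$, and put $F=F(K,u)$ and $V_i=U_i\cap K$. Suppose that, for every $i\in I_0$ and both unit vectors $v\perp u$, one of the following holds:*

*(α) no maximizer of $v\cdot x$ over $V_i$ lies in $F$;*

*(β) some point of $V_i\setminus F$ maximizes $v\cdot x$ over $U_i\cap K_1$.*

*Then, for every sufficiently small $t>0$, the half-plane $H_t=\{x:u\cdot x\le h_K(u)-t\}$ is a separator of $\mathcal U|K_j$ for all large $j$.*

*Proof.* We check Lemma 2(iii) for each of the finitely many pairs $(i,v)$. In case (β), the given point is a maximizer over every $U_i\cap K_j$, and it lies in $H_t$ for small $t$.

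In case (α), the maximizers over $V_i$ form a compact set disjoint from $F$, so they lie in the interior of $H_t$ for small $t$. Choose a maximizer $x_j$ over each $U_i\cap K_j$. Every accumulation point of $(x_j)$ is a maximizer over $V_i$. Hence $x_j\in H_t$ for all large $j$. ∎

### 3.1 Completeness of Separators

We look for a separator near a point that is as far as possible from $M$.

**Lemma 7.** *Let $K\ne M$ be compact and stable. Let $x\in K$ maximize the distance to $M$, let $\varepsilon>0$ be this distance, and put $u=(x-P_Mx)/\varepsilon$. Then $x\in F(K,u)$, and $y-\varepsilon u\in U_i\cap M$ whenever $y\in U_i\cap F(K,u)$.*

*Proof.* By (1), $h_M(u)=u\cdot x-\varepsilon$. Since $K\subseteq M+\varepsilon\mathbb B$, it follows that $x\in F(K,u)$.

For $y\in F(K,u)$, the only point of the half-plane $\{z:u\cdot z\le h_M(u)\}$ within distance $\varepsilon$ of $y$ is $y-\varepsilon u$. Thus $P_My=y-\varepsilon u$. If $y\in U_i$, this point lies in $U_i$ by Lemma 1. ∎

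**Theorem 2.** *(i) A compact stable set $K$ is contained in every separator of $\mathcal U|K$ if and only if $K=M$.*

*(ii) For every $\eta>0$, some cutting sequence has its region between $M$ and $M+\eta\mathbb B$.*

*Proof.* (i) By Lemma 3, every separator of $\mathcal U|M$ contains $M$. Now let $K\ne M$, and take $u$ and $\varepsilon$ from Lemma 7. Suppose (α) fails for $(i,v)$, so that some $y\in F$ maximizes $v\cdot x$ over $V_i$. Then $y-\varepsilon u\in V_i\setminus F$ is also a maximizer, and (β) holds for the constant sequence $K_j=K$. Lemma 6 yields a separator that does not contain $K$.

(ii) Let $N=M+(\eta/2)\mathbb B$. Begin with four half-planes whose intersection $K_1$ is a square containing $N$ and all neighborhoods. Given $K_j$, call a separator $H$ of $\mathcal U|K_j$ *admissible* if $N\subseteq H$. Its *depth* is the largest distance from a point of $K_j$ to $H$. Choose an admissible $H$ whose depth is at least half the supremum, and set $K_{j+1}=K_j\cap H$.

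The sets $K_j$ converge in Hausdorff distance to their intersection $K\supseteq N$. Every chosen half-plane contains $K$, so the chosen depths tend to zero, and so do the suprema.

Suppose $K\ne N$. Lemma 7 then gives $u$ and $\varepsilon$ with $\varepsilon>\eta/2$. If (α) fails for $(i,v)$ at a point $y\in F$, then $y-\varepsilon u$ maximizes $v\cdot x$ over $U_i\cap K$. This point belongs to $M$, and hence to the interior of $K$. It is therefore a local maximizer over $U_i$, and by convexity a global one. So (β) holds.

By Lemma 6, there is a $t\in(0,\varepsilon-\eta/2)$ such that $H_t$ is a separator of $\mathcal U|K_j$ for all large $j$. It contains $N$ because $h_K(u)=h_M(u)+\varepsilon$, and its depth is at least $t$. This is a contradiction. Hence $K=N$, and $K_j\subseteq M+\eta\mathbb B$ for large $j$. ∎

Thus $M$ is the intersection of the regions of all cutting sequences. Also, $D=M$ whenever the construction in Definition 2 terminates.

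### 3.2 Number of Vertices

The next theorem requires no regularity of the neighborhoods, whose boundaries may be curved and may cross infinitely often.

**Theorem 3.** *Both $M$ and $D$ are polygons with at most $3n+1$ vertices.*

*Proof.* Let $K$ be $M$ or $D$, and put $V_i=U_i\cap K$. In both cases, $K$ is the intersection of nested compact stable sets $K_j$ such that every separator of $\mathcal U|K_j$ contains $K$. For $M$ take $K_j=M$, and for $D$ take $K_j=D_j$. By Lemma 6, condition (α) cannot hold for all pairs $(i,v)$. This gives the following property:

> (∗) If $F(K,u)=\{x\}$, then there are $i\in I_0$ and a unit vector $v\perp u$ such that $x\in V_i$ and $x$ maximizes $v\cdot z$ over $z\in V_i$.

We may assume that $K$ is two-dimensional. For a compact convex set $V$ and $x\in V$, let $\omega_V(x)$ be the length of the set of outer unit normals of $V$ at $x$, measured on the unit circle. Two distinct points share at most two normals. Hence the sum of $\omega_V$ over any finite subset of $V$ is at most $2\pi$.

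Let $x$ be an exposed point of $K$, and let $u$ be the midpoint of the arc of normals of $K$ at $x$. Then $F(K,u)=\{x\}$. Take $i$ and $v$ from (∗). The normal cone of $V_i$ at $x$ is convex, and it contains both $v$ and the normal cone of $K$ at $x$. So it contains the quarter circle from $u$ to $v$, together with the half of the arc of $K$ lying on the other side of $u$. Therefore

$$\omega_{V_i}(x)\ge\frac{\pi}{2}+\frac{\omega_K(x)}{2}. \tag{3}$$

Charge $x$ to $i$. By (3), each $i\ge1$ is charged at most four times, and the depot is charged at most once. Thus $K$ has finitely many exposed points. Exposed points are dense among the extreme points (Straszewicz's theorem; Rockafellar, 1970, Theorem 18.6), so $K$ is a polygon.

It follows that $\omega_K(x)>0$ at every vertex, and the right-hand side of (3) exceeds $\pi/2$. Each $i\ge1$ is therefore charged at most three times. ∎

**Proposition 1.** *For every $n\ge10$, there is an instance with $n$ triangles for which $M=D$ has exactly $3n+1$ vertices.*

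*Proof.* Say that a point $w$ *selects* a vertex $x$ of a triangle if $(w-x)\cdot(x'-x)<0$ for both other vertices $x'$. By (1), $x$ is then the projection of $w$ onto the triangle. Selection is preserved by small perturbations.

Let $Q$ be the convex hexagon whose vertices have polar angles $j\pi/3$, with radius $1$ for even $j$ and radius $r$ for odd $j$. Here $r$ is slightly larger than $1/2$. For each vertex $b$, there are two sides, not incident with $b$, whose relative interiors contain the foot of the perpendicular from $b$. They are mirror images in the axis through $b$ and the origin. By symmetry, it suffices to check this for two vertices. Put $g=(-1/2,\sqrt3/2)$ and $g'=(-r,0)$.

- For $b=(1,0)$, use the side $[g,g']$. We have $(b-g')\cdot(g-g')=(1+r)(r-\tfrac12)>0$ and $(b-g)\cdot(g'-g)=\tfrac32(1-r)>0$.
- For $b=g'$, use the side from $g$ to $(r/2,r\sqrt3/2)$. The foot tends to the midpoint of this side as $r\to1/2$.

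Place the depot at one vertex of $Q$. We now construct the triangles, keeping all their vertices distinct.

First, we build $n-10$ triangles. Fix a vertex $b$ and a side $s$ containing one of its two feet. At least one side incident with $b$ is not parallel to $s$. For each triangle, choose a point $x$ in the relative interior of that side, close to $b$. Choose the other two vertices on $s$, close to the foot of $x$ and on opposite sides of it. The direction from $x$ to its foot is not perpendicular to the side containing $x$, so one end of that side selects $x$.

Next, we build two triangles at each of the five vertices $b\neq p_0$, with feet $f$ and $f'$. Choose $y,z$ on the side containing $f$, close to $f$ and on opposite sides of it. Choose $y',z'$ around $f'$ in the same way. Then cut off $b$ by a very short chord $[c,c']$ perpendicular to its axis, with $c$ on the same side of the axis as $f$. The triangles are $\operatorname{conv}\{c,y,z\}$ and $\operatorname{conv}\{c',y',z'\}$. Since the chord is short, $c'$ selects $c$ and $c$ selects $c'$.

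In every triangle, the foot of the apex lies strictly between the two base vertices. Each base vertex is therefore selected by one end of the side containing it. Hence every triangle vertex other than the ten chord endpoints is selected by a vertex of the truncated hexagon, that is, by a chord endpoint or the depot.

Bend the sides of the truncated hexagon slightly outward, moving the chosen points with them. The $3n+1$ points are now in strictly convex position, and all selections persist. Each pair $c,c'$ is the unique closest pair of its two triangles, so it lies in $M$ by Lemma 5. The remaining triangle vertices are projections of points of $M$. Thus $\operatorname{conv}\bigcup_iU_i\subseteq M\subseteq D\subseteq\operatorname{conv}\bigcup_iU_i$. ∎

### 3.3 Comparison of the Two Hulls

Definition 2 applies all available separators at once and passes to the limit. We now examine whether this schedule reaches $M$. Call a convex set *strictly convex* if its boundary contains no nondegenerate segment. Disks, ellipses, and points are examples.

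**Proposition 2.** *Suppose all neighborhoods are strictly convex and $D$ is not contained in a line. Then $D=M$.*

*Proof.* Suppose $D\ne M$. The distance to $M$ is convex, so its maximum $\varepsilon>0$ over the polygon $D$ is attained at a vertex $x$. Put $u_0=(x-P_Mx)/\varepsilon$. By Lemma 7, $u_0$ is a normal of $D$ at $x$, and every $U_i$ containing $x$ contains $[x,x-\varepsilon u_0]$. By strict convexity, $x-(\varepsilon/2)u_0$ is an interior point of each such $U_i$. Also, $-u_0$ lies in the tangent cone of $D$ at $x$, because $P_Mx\in D$.

Let $b$ be the unit vector opposite to the bisector of the angle of $D$ at $x$. Let $u$ be the normalization of $u_0+\delta b$ for a small $\delta>0$. Then $u$ is interior to the normal cone of $D$ at $x$, and $-u$ is interior to the tangent cone. Moreover, $x-(\varepsilon/2)u$ is still interior to each $U_i\ni x$.

Thus $F(D,u)=\{x\}$, and for small $s>0$ the point $x-su$ is interior to $U_i\cap D$ whenever $x\in U_i$. For a unit vector $v\perp u$, this interior point has the same value of $v\cdot z$ as $x$. So $x$ is not a maximizer over $U_i\cap D$, which contradicts (∗). ∎

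The second hypothesis holds whenever some optimal tour is not contained in a line. The first cannot be dropped.

**Proposition 3.** *There is an instance with four convex neighborhoods in which no tour is contained in a line and $D\neq M$.*

*Proof.* Let $p_0=o=(0,0)$, $g=(1,1)$, and $\varphi(s)=1-\sqrt{1-s^2}$. For a small $s_0>0$, let $\Gamma$ be the arc $\{(\varphi(s),1+s):0\le s\le s_0\}$ of the unit circle centered at $g$. Set

$$U_1=[o,(0,1+s_0)],\quad U_2=\operatorname{conv}(\{o\}\cup\Gamma),\quad U_3=\{(-1,0)\},\quad U_4=\{(-1,-1)\}.$$

Since $\varphi(s)\le s$, the vector $r-g$ is an outer normal of $U_2$ at each $r\in\Gamma$. The maps $P_1$ and $P_2$ send the third quadrant to $o$, so $M=\operatorname{conv}(\{o\}\cup U_3\cup U_4)$. We will show that $(0,1)\in D$.

Consider a triangle $T=\operatorname{conv}\{o,a,b\}$ with $a=(0,1+s)$, $b=(w,1+s)\in U_2$, and $0<s\le s_0$. The segments $[o,b]$ and $[a,g]$ meet at $z=(\xi,1+s-s\xi)$, where $1/\xi=1/w+s/(1+s)$. Call $T$ *good* if $\xi\le\varphi(s)$, or equivalently,

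$$\frac1{\varphi(s)}-\frac1w\le\frac{s}{1+s}. \tag{4}$$

For small $s_0$, this implies $w<s$. Initially, $U_1$ and $U_2$ lie in the good triangle with $s=s_0$ and $w=\varphi(s_0)$. It suffices to prove that, if the current neighborhoods are $U_1\cap T$ and $U_2\cap T$ for a good $T$, then the same is true two rounds later. The three separators constructed below all contain $U_3$ and $U_4$.

Let $q=P_2a$. This is the point $(\psi,1+s-s\psi)$ where $[a,g]$ meets $\Gamma$, with $\psi=1-(1+s^2)^{-1/2}$. Since $z\in U_2$, we have $q\in[a,z]$ and $\psi\le\xi$. In both rounds, every separator contains $o$. If its boundary is not horizontal, it also contains $a$, by Lemma 2(iii) for the segment $[o,a]$.

*First round.* We claim that $T$ is trimmed to $T'=\operatorname{conv}\{o,a,z\}$. The half-plane below the line through $a$ and $g$ is a separator by Lemma 2(iii). Indeed, it contains $[o,a]$, and over $U_2\cap T$ the function $(g-a)\cdot x$ is minimized at $q$ and, since $w<s$, maximized at $o$.

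It remains to show that every separator $H$, with outer normal $u=(u_1,u_2)$, contains $T'$. If $\partial H$ is horizontal, then $H$ contains $o$ and the unique rightmost point $b$ of $U_2\cap T$, so it contains $T$.

Otherwise $o,a\in H$. Suppose $z\notin H$. Then $b\notin H$ and $g\notin H$. From $a\in H$ and $b\notin H$ we get $u_1>0$, and from $P_Hb\in T$ we get $u_2\ge0$. Since $T$ is good, both coordinates of $c=(\varphi(s),1+s)$ are at least those of $z$. So $c\notin H$.

The part of $\Gamma$ from $(0,1)\in H$ to $c$ lies in $T$. At each of its points $r\notin H$, the condition $P_Hr\in U_2$ gives $u\cdot(r-g)\ge0$. Letting $r$ approach $\partial H$ gives $g\in H$, a contradiction.

*Second round.* We claim that $T'$ is trimmed to the part $T''$ of $\operatorname{conv}\{o,a,q\}$ at or below the height of $z$. A separator with horizontal boundary contains $o$ and the unique rightmost point $z$ of $U_2\cap T'$. Any other separator contains $o$ and $a$, and hence $q$ by Lemma 2(ii). So all separators contain $T''$.

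Conversely, the half-plane below the height of $z$ is a separator by Lemma 2(iii). So is the half-plane that contains $a$ and is bounded by the line through $o$ and $q$. To see this, note that the part it removes lies in $\operatorname{conv}\{o,q,z\}$. Over this triangle, $q\cdot x$ is minimized at $o$ and maximized at $q$, because $q\cdot(1,-s)<0$. These two separators trim $T'$ to $T''$.

The triangle $T''$ has the required form, with $s'=s(1-\xi)>0$ and $w'\le\psi$; its upper right vertex lies on $[o,q]\subseteq U_2$. From $\psi\le\xi\le\varphi(s)$ we get $s'=s-s^3/2+O(s^5)$. Consequently, both $\varphi(s')$ and $\psi$ equal $s^2/2-3s^4/8+O(s^6)$, with absolute implied constants. Therefore

$$\frac1{\varphi(s')}-\frac1{w'}\le\frac1{\varphi(s')}-\frac1\psi=O(s^2).$$

This is at most $s'/(1+s')$ when $s_0$ is small enough, so $T''$ is good. Every good triangle contains $(0,1)$, and thus $(0,1)\in D\setminus M$. ∎

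In this example, Theorem 2(i) shows that the limit $D$ can still be trimmed. For this reason, we take $M$ as the set to be computed.

## 4 Exact Computation for Convex Polygons

In this section, the neighborhoods are convex polygons given by rational vertices, $m$ in total including the depot.

Separators alone do not give a finite algorithm. Let $U_1$ and $U_2$ be two segments leaving $p_0$ at an angle in $(0,\pi/2)$, so that $M=\{p_0\}$. By Lemma 2(iii), a separator contains a segment unless its boundary is perpendicular to it. It therefore contains one of the two segments. By Lemma 2(ii), it also contains the projection of that segment onto the other. Both segments thus keep positive length after any finite number of cuts.

### 4.1 Solution Approach

We grow $M$ from the inside, along the edges of the neighborhoods. Edges of different neighborhoods are treated as distinct, and $i(e)$ is the index of the neighborhood with edge $e$. A segment has one edge and a point has none.

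Consider the lines containing the edges, together with the lines perpendicular to the edges at their endpoints. There are at most $3m$ such lines. On each edge, *mark* every point where one of these lines meets it transversally; this includes its endpoints. A segment between consecutive marks is called a *piece*.

If $U_i$ is not a point, the plane is covered by $U_i$, the half-strips erected outward on its edges, and the normal cones placed at its vertices. Each of these cells is an intersection of half-planes bounded by our lines. A piece therefore lies in every cell that contains its midpoint. Hence, for each piece and each $i$, one of the following holds:

(A) $P_i$ is the identity on the piece;

(B) $P_i$ is constant on the piece;

(C) the piece lies in a half-strip of an edge $e$ of $U_i$.

In case (C), every point $x$ of the piece satisfies $P_ix\in e$ and $d\cdot P_ix=d\cdot x$ for all $d$ parallel to $e$. Adding further marks preserves this classification.

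For each edge $e$, the algorithm maintains a set $J_e\subseteq e\cap M$ that is either empty or a segment with marked endpoints. Let $S$ consist of the singleton neighborhoods, including the depot, and the endpoints of the nonempty $J_e$. Then $S\subseteq M$.

Suppose $J_e\ne\emptyset$, and let $d$ be one of the two unit directions along $e$. Let $a$ be the last point of $J_e$ in direction $d$. If $e$ continues beyond $a$, let $b$ be the next mark, and call $(e,d,a,b)$ a *front*. Index the fronts by $k$, and put

$$\ell_k=\|b_k-a_k\|,\qquad q_k(x)=a_k+x_kd_k.$$

The variable $x_k$ measures how far front $k$ advances. Let $\mathcal A$ be the set of pairs $(j,k)$ such that $d_j\cdot d_k>0$ and $[a_j,b_j]$ lies in a half-strip of $e_k$. We use the linear program

$$\min\ \sum_k x_k \tag{5a}$$

$$\text{s.t.}\quad d_k\cdot q_k(x)\ge d_k\cdot P_{i(e_k)}p,\qquad p\in S \text{ with } P_{i(e_k)}p\in e_k, \tag{5b}$$

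$$d_k\cdot q_k(x)\ge d_k\cdot q_j(x),\qquad (j,k)\in\mathcal A, \tag{5c}$$

$$x\ge0. \tag{5d}$$

Every constraint has the form $x_k\ge\text{constant}+\gamma x_j$ with $0\le\gamma\le1$. We call it a constraint *of front $k$*.

The program is feasible. Choose $x$ so that $d_k\cdot q_k(x)=R$ for all $k$, with $R$ large. If $d_j=d_k$, then (5c) holds with equality. Otherwise its right-hand side is $\gamma R$ plus a constant, with $\gamma<1$.

The feasible set is closed under coordinatewise minima. Hence the optimal solution $x^*$ satisfies $x^*\le x$ for every feasible $x$ (compare Cottle and Veinott, 1972).

**Algorithm 1: Projection Hull**

*Input:* convex polygons $\mathcal U$. *Output:* a finite set whose convex hull is $M$.

1. Compute the marks, and set $J_e\leftarrow\emptyset$ for every edge $e$.
2. While there are $p\in S$ and an edge $e$ with $J_e=\emptyset$ and $P_{i(e)}p\in e$: mark this point on $e$, set $J_e\leftarrow\{P_{i(e)}p\}$, and update $S$.
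3. List the fronts, and solve (5) to obtain $x^*$.
4. If $x_k^*\le\ell_k$ for all fronts $k$, return $S\cup\{q_k(x^*)\}_k$.
5. Otherwise, choose $k$ maximizing $x_k^*-\ell_k$, extend $J_{e_k}$ to $b_k$, update $S$, and go to Step 2.

### 4.2 Correctness and Running Time

Program (5) describes the projections correctly only while every front stays within its piece, so $x^*$ may overestimate $M$. The next lemma shows that the front with the largest overshoot can still be advanced safely.

**Lemma 8.** *Let $z_k=\max\{s\in[0,\ell_k]:a_k+sd_k\in M\}$ and $t=\max\{0,\max_k(x^*_k-\ell_k)\}$. Then $x^*_k\le z_k+t$ for all $k$.*

*Proof.* Put $w_k=\min\{x_k^*,z_k+t\}\ge0$. It suffices to show that $w$ is feasible, since then $x^*\le w$. Fix a front $k$. If $w_k=x_k^*$, the constraints of front $k$ hold at $w$, because they hold at $x^*$ and $w\le x^*$.

Otherwise $w_k=z_k+t<x_k^*\le\ell_k+t$, so $z_k<\ell_k$. By convexity, $q_k(z)$ is then the last point of $e_k\cap M$ in direction $d_k$. The projections in (5b) lie in $e_k\cap M$. For $(j,k)\in\mathcal A$, so does the projection of $q_j(z)\in M\cap[a_j,b_j]$ onto $U_{i(e_k)}$. Hence the constraints of front $k$ hold at $z$.

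Because $\gamma\le1$, they also hold at $z+t\mathbf 1$. Passing from $z+t\mathbf 1$ to $w$ leaves coordinate $k$ unchanged and increases no other coordinate. So they hold at $w$. ∎

**Theorem 4.** *For convex polygons with rational vertices, $m$ in total, Algorithm 1 computes $M$ exactly in time polynomial in the encoding length. It solves $O(m^2)$ linear programs, each with at most $2m$ variables and $O(m^2)$ constraints.*

*Proof.* We first check that $J_e\subseteq M$ throughout. Step 2 preserves this because $M$ is stable. In Step 5, we have $t=x_k^*-\ell_k>0$. Lemma 8 gives $z_k\ge\ell_k$, so $b_k\in M$.

Let $K$ be the convex hull of the returned set. At termination $t=0$, so $x^*\le z$ by Lemma 8, and $K\subseteq M$. For the reverse inclusion, we show that $K$ is stable. By Lemma 4, it suffices to project the returned points. We use the following observation: if $J_e\neq\emptyset$, a point $r\in e$ lies in $K$ provided that

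$$d_k\cdot r\le d_k\cdot q_k(x^*)\quad\text{for every front $k$ on } e. \tag{6}$$

This holds because, in a direction with no front, $J_e$ already reaches the end of $e$.

Let $p\in S$. Then $P_ip$ equals $p$, is a singleton neighborhood, or lies on an edge $e$ of $U_i$. In the last case, $J_e\ne\emptyset$ by Step 2, and (6) follows from (5b). Thus $P_ip\in K$.

Now let $q=q_j(x^*)$, which lies in the piece $[a_j,b_j]$. In case (A), $P_iq=q$. In case (B), $P_iq=P_ia_j\in K$, since $a_j\in S$. In case (C), both $P_iq$ and $P_ia_j$ lie on the same edge $e$, so $J_e\neq\emptyset$. Let $k$ be a front on $e$. If $d_j\cdot d_k>0$, then (5c) gives

$$d_k\cdot P_iq=d_k\cdot q\le d_k\cdot q_k(x^*).$$

Otherwise, (5b) gives

$$d_k\cdot P_iq=d_k\cdot q\le d_k\cdot a_j=d_k\cdot P_ia_j\le d_k\cdot q_k(x^*).$$

So (6) holds for $P_iq$. Hence $K$ is stable, and $K=M$.

There are $O(m^2)$ initial marks, and Step 2 adds at most one mark per edge. Each execution of Step 5 brings a new mark into some $J_e$. The number of linear programs is therefore $O(m^2)$. Their sizes follow because there are at most $2m$ fronts and $|S|=O(m)$.

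Finally, all computations can be done in rational arithmetic. Replacing $d_k$ by the corresponding rational edge vector rescales $x_k$ and makes the constraints rational. The least feasible point minimizes every positively weighted sum, so the objective can remain the sum of the new variables. Positive overshoots are compared through their squared lengths, which are rational.

Each mark added in Step 2 arises from an initial mark or a singleton neighborhood by at most $m$ rational affine maps, each of polynomial encoding length. It therefore has polynomial encoding length itself. Solutions of (5) are never used as data in later iterations. Thus every program has polynomial size and can be solved in polynomial time (Schrijver, 1986). ∎

## 5 Concluding Remarks

In this paper we determined how far separators can trim convex neighborhoods in the plane. The limit of what they can achieve is the projection hull, a polygon with at most $3n+1$ vertices, and no nonexpansive map that preserves the neighborhoods and the depot does better. For rational convex polygons, this hull can be computed exactly in polynomial time. Since it is contained in the region of every cutting sequence and in the domination hull, it can replace either one as a preprocessing step.

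Several questions remain. The example in Proposition 3 uses a curved boundary, and we have not determined whether $D=M$ always holds for polygons. Our completeness and vertex arguments are planar and do not address higher dimensions. We also have not measured the effect of the exact hull on the running time of TSPN solvers.
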